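# EXACT CONVERGENCE ORDERS OF ALTERNATED INERTIAL SPLITTING FOR REGULAR $L^1$-OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply Matsushita's alternated inertial splitting algorithm, in its Douglas–Rachford case, to the undiscretized $L^1$-optimal control problem for a single-input linear system. We ask by how much the $k$-th control misses the terminal state. Suppose that the switchings of the optimal control are simple and satisfy a rank condition. Then the residual is $O(k^{-3/2})$ for every starting point, and this order is exact for every Lipschitz starting point. Suppose in addition that the number of switchings equals the state dimension. Then the worst terminal error over any large ball of Lipschitz starting points has exact order $k^{-\min\{5/2,\max\{3/2,\vartheta\}\}}$, with an extra logarithm when $\vartheta=5/2$. The number $\vartheta$ is explicit and varies continuously with the stepsize, the relaxation and the inertia. In the same setting, inertia $\alpha$ asymptotically divides the $L^1$ error of the control by $1+\alpha/2$, but strictly decreases $\vartheta$.

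2020 *Mathematics Subject Classification.* 47H05, 47J25, 49M37, 90C25.

*Key words and phrases.* Alternated inertia, Douglas–Rachford splitting, minimum fuel control, convergence rate, switching layer.

## 1. Introduction

We consider the problem of steering a linear system to the origin in a given time by a bounded control of least $L^1$ norm. This is the $L^1$-optimal, or minimum fuel, control problem [15]. Matsushita [13] combined three-operator splitting [9] with alternated inertia [14, 11], proved weak convergence in Hilbert spaces, and tested the resulting methods on a discretization of this problem. In those experiments more inertia gave a smaller distance to the solution.

The control problem is posed in $L^2(0,T)$, and the algorithm can be run there without discretization. Its iterates $u_k$ obey the control bound, but in general they do not reach the target. This raises a question. *By how much does $u_k$ miss the target, and does inertia help?*

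General theory gives a weak answer. The Douglas–Rachford algorithm [12] need not converge strongly [4], and the exponent in its residual bound $o(k^{-1/2})$ cannot be improved [8]. Hölder error bounds yield power rates whose exponents are determined by the error bound [3]. For finite-dimensional basis pursuit, Demanet and Zhang [10] obtained an eventual linear rate in terms of principal angles. In our problem the corresponding angles tend to zero along the iteration.

Douglas–Rachford splitting has been applied to other continuous-time control problems in [5, 6], where its speed is studied numerically. The closest rate results known to us concern bang-bang problems without terminal constraints. They are due to Preininger and Vuong [17] for gradient projection and to Pörner and Wachsmuth [16] for a Bregman iteration. See also Chizat [7] for optimization over measures.

Our purpose is to answer the question for regular problems, in which the switchings are simple and satisfy a rank condition (Assumption 3.3). We first show that the residual is $O(k^{-3/2})$ and the $L^1$ error is $O(k^{-1})$. Both orders are exact for every Lipschitz starting point.

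We then assume that there are as many switchings as state variables, and take the worst case over a large ball of Lipschitz starting points. The terminal error then has exact order
$$k^{-\min\{5/2,\ \max\{3/2,\ \vartheta\}\}},\qquad \vartheta=\frac34+\frac{h_0}{2\gamma}\Big(2-\lambda\,\frac{1+(1+\alpha)^2}{2+\alpha}\Big),$$
with an extra factor $\log k$ when $\vartheta=5/2$. Here $\gamma,\lambda,\alpha$ are the stepsize, the relaxation and the inertia, and $h_0>0$ is an explicit eigenvalue determined by the control problem. Thus the parameters change the *exponent* of the rate. To our knowledge these results are new even for $\alpha=0$ and $\lambda=1$.

Section 2 fixes notation. Section 3 treats the residual, and Section 4 treats the terminal error. Section 5 evaluates the formulas for the double integrator, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal H=L^2(0,T)$, with norm $\|\cdot\|$. The $L^1$ and supremum norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We refer to [1] for convex analysis. We write $\Delta X_k=X_{k+1}-X_k$. The letters $c,C$ denote positive constants that may change from line to line. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

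Consider the system $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf bu$, $\mathbf x(0)=\mathbf x_0$, in $\mathbb R^d$. Its terminal state is
$$\mathbf x(T;u)=e^{\mathbf AT}\mathbf x_0+\Phi u,\qquad \Phi u=\int_0^Te^{\mathbf A(T-t)}\mathbf b\,u(t)\,dt .$$
Let $V=\operatorname{ran}\Phi^*$, and let $P$ be the orthogonal projection onto $V$. The space $V$ is finite-dimensional and consists of analytic functions. In particular, $\|q\|_\infty+\|q'\|_\infty\lesssim\|q\|$ on $V$. If $\mathbf x(T;\bar u)=0$, then
$$|\mathbf x(T;u)|\asymp\|P(u-\bar u)\|, \tag{2.1}$$
and the projection onto $\mathcal U=\{u:\mathbf x(T;u)=0\}$ is $P_{\mathcal U}u=u-P(u-\bar u)$.

Let $\varphi(u)=|u|$ for $|u|\le1$ and $\varphi(u)=\infty$ otherwise, and let $f(u)=\int_0^T\varphi(u(t))\,dt$. Put $\operatorname{sat}(x)=\min\{1,\max\{0,x\}\}$. The mapping $\operatorname{prox}_{\gamma f}$ acts pointwise by
$$J(w)=\operatorname{sgn}(w)\operatorname{sat}(|w|-\gamma).$$
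Both $J$ and $\mathrm{Id}-J$ are odd, nondecreasing and 1-Lipschitz. Moreover, $u=J(w)$ if and only if $w-u\in\gamma\partial\varphi(u)$.

## 3. The algorithm and the order of its residual

**Problem 3.1.** Minimize $f(u)$ over $u\in\mathcal U$.

We apply [13, Algorithm 3.2] to $\partial f$ and the normal cone of $\mathcal U$, with the cocoercive operator equal to zero.

**Algorithm 3.2.** Given $z_0,z_1\in\mathcal H$, for $k\ge1$ let
$$\begin{cases}w_k=z_k\ \ (k\text{ even}),\qquad w_k=z_k+\alpha(z_k-z_{k-1})\ \ (k\text{ odd}),\\ u_k=J(w_k),\qquad v_k=P_{\mathcal U}(2u_k-w_k),\\ z_{k+1}=w_k+\lambda(v_k-u_k).\end{cases}$$
The iteration is determined by $w_1$, which we call the *starting point*.

**Assumption 3.3.**

- (A1) The pair $(\mathbf A,\mathbf b)$ is controllable, and there are $\bar u\in\mathcal U$ and $p\in V\cap\partial f(\bar u)$.
- (A2) The set $\{|p|=1\}$ consists of points $t_1,\dots,t_N\in(0,T)$, and $p'(t_j)\ne0$ for all $j$.
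- (A3) The vectors $e^{\mathbf A(T-t_j)}\mathbf b$ span $\mathbb R^d$.
- (A4) $\gamma,\lambda>0$, $\alpha\ge0$ and $\lambda(1+\alpha)<2$.

**Remark 3.4.** Condition (A1) is the maximum principle in normal form, with switching function $p$. The optimal control is $\bar u=\operatorname{sgn}(p)1_{\{|p|>1\}}$. Condition (A3) says that no nonzero element of $V$ vanishes at all $t_j$. Condition (A4) is [13, Assumption 3.3] for a vanishing cocoercive operator.

### 3.1. Basic estimates

Alternated inertia is equivalent to alternated relaxation [11]. Put $\lambda_k=\lambda(1+\alpha)$ for even $k$ and $\lambda_k=\lambda$ for odd $k$. Let
$$\bar\lambda=\lambda(1+\alpha/2),\qquad \Lambda_k=\sum_{n=0}^{k-1}\lambda_n=\bar\lambda k+O(1),\qquad \rho=\max_k|1-\lambda_k|<1.$$
Set $\bar w=\bar u+\gamma p$ and $s=\gamma(|p|-1)$, and define
$$e_k=u_k-\bar u,\quad a_k=w_k-u_k-\gamma p,\quad r_k=u_k-v_k,$$
$$m_k=Pe_k,\quad \pi_k=P(w_k-\bar w),\quad y_k=\pi_k-2m_k.$$
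By (2.1), $m_k$ measures the terminal error. We have $w_k-\bar w=e_k+a_k$ and
$$r_k=Pe_k+(\mathrm{Id}-P)a_k=a_k-y_k,\qquad \Delta w_k=-\lambda_kr_k,\qquad \Delta\pi_k=-\lambda_km_k. \tag{3.1}$$
Pointwise,
$$J(\bar w+\theta)=\bar u\ \text{ whenever }|\theta|\le|s|,\qquad\text{and}\qquad e_ka_k\ge|s|\,|e_k|. \tag{3.2}$$
The first assertion follows from the formula for $J$. Monotonicity of $\partial\varphi$ then gives $e_k(a_k-\theta)\ge0$ for $|\theta|\le|s|$, which is the second.

Let $g_k=\langle e_k,a_k\rangle\ge0$. By (3.1), $\langle w_k-\bar w,r_k\rangle=\|r_k\|^2+g_k$. In the same way, $\langle\Delta w_k,\Delta r_k\rangle\ge\|\Delta r_k\|^2$. This gives the standard relations
$$\Delta\|w_k-\bar w\|^2=-\lambda_k(2-\lambda_k)\|r_k\|^2-2\lambda_kg_k, \tag{3.3}$$
$$\Delta\|r_k\|^2\le-(2/\lambda_k-1)\|\Delta r_k\|^2. \tag{3.4}$$

**Lemma 3.5.** *Under Assumption 3.3, uniformly for $w_1$ in a bounded subset of $\mathcal H$,*
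$$g_k^{1/2}+\|e_k\|_1+\|y_k\|+\|\pi_k\|+\|a_k\|\lesssim\|r_k\|^{2/3}.$$

*Proof.* We omit $k$. All quantities are bounded by (3.3). By (A2), the set $\{|s|\le\epsilon\}$ has measure $O(\epsilon)$. Since $|e|\le2$, (3.2) gives $\|e\|_1\le C\epsilon+g/\epsilon$ for every $\epsilon>0$. As in [16, Lemma 4.11], we obtain $\|e\|_1\lesssim g^{1/2}$, and hence $\|e\|\lesssim g^{1/4}$.

By (A3), there is $j$ such that $|y|\ge\eta:=c\|y\|$ on a neighbourhood of $t_j$ of fixed size. Suppose $\eta>0$. On one side of $t_j$ the functions $y$ and $p-p(t_j)$ have opposite signs. That side contains an interval of length $\asymp\eta$ on which $|s|\le\eta/4$.

At a point of this interval where $|r|\le\eta/2$, the number $a=y+r$ has the sign of $y$, and $|a|\ge\eta/2$. Thus $\gamma p$ and $\gamma p+a$ lie strictly on opposite sides of $\gamma p(t_j)$. Consequently $|e|\ge1$ and $ea\ge\eta/2$. If such points fill half the interval, then $g\gtrsim\eta^2$. Otherwise $\|r\|^2\gtrsim\eta^3$. Hence $\|y\|\lesssim g^{1/2}+\|r\|^{2/3}$, and
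$$g=\langle m,y\rangle+\langle e,r\rangle\le\|r\|(\|y\|+\|e\|)\lesssim\|r\|\big(g^{1/4}+\|r\|^{2/3}\big).$$
Therefore $g\lesssim\|r\|^{4/3}$. The remaining bounds follow from $\pi=y+2Pr$ and $a=y+r$. □

### 3.2. Convergence analysis

**Theorem 3.6.** *Suppose that Assumption 3.3 holds.*

(i) *Uniformly for $w_1$ in a bounded subset of $\mathcal H$,*
$$\|u_k-v_k\|+|\mathbf x(T;u_k)|+|f(u_k)-f(\bar u)|\lesssim k^{-3/2},\qquad \|u_k-\bar u\|_1+\|w_k-\bar w\|^2\lesssim k^{-1}.$$

(ii) *For every Lipschitz function $w_1$, $\|u_k-v_k\|\asymp k^{-3/2}$ and $\|u_k-\bar u\|_1\asymp k^{-1}$.*

*Proof.* (i) Let $D_k=\gamma\big(f(u_k)-f(\bar u)-\langle p,e_k\rangle\big)$. Since $\gamma p+a_k\in\gamma\partial f(u_k)$, we have $0\le D_k\le g_k$ and $\Delta D_k\le\langle a_{k+1},\Delta e_k\rangle$.

Fix $K$ and put $R=\|r_K\|$. For $k\ge K$ we have $\|r_k\|\le R$ by (3.4). Moreover,
$$P\Delta e_k=P\Delta r_k,\qquad (\mathrm{Id}-P)\Delta e_k=-(\mathrm{Id}-P)(\lambda_kr_k+\Delta r_k).$$
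Using $(\mathrm{Id}-P)a_{k+1}=(\mathrm{Id}-P)r_{k+1}$ and Lemma 3.5, we obtain
$$\Delta D_k\le-\lambda_k\|(\mathrm{Id}-P)r_k\|^2+CR^{2/3}\|\Delta r_k\|,$$
$$\Delta\langle\pi_k,m_k\rangle=-\lambda_k\|m_k\|^2+\langle\pi_{k+1},\Delta m_k\rangle\le-\lambda_k\|Pr_k\|^2+CR^{2/3}\|\Delta r_k\|.$$
Add these inequalities and sum over $K\le k<2K$. By (3.4) and the Cauchy–Schwarz inequality, $\sum\|\Delta r_k\|\lesssim\sqrt K R$ on this range. Therefore
$$K\|r_{2K}\|^2\lesssim R^{4/3}+\sqrt K\,R^{5/3}.$$
For $X_K=K^{3/2}\|r_K\|$ this reads $X_{2K}^2\lesssim X_K^{4/3}+X_K^{5/3}$. Thus $X_{2K}\le C(1+X_K^{5/6})$, and $X_K$ is bounded along the powers of two. Monotonicity gives $\|r_k\|\lesssim k^{-3/2}$. The other bounds follow from (2.1), Lemma 3.5 and $f(u_k)-f(\bar u)=D_k/\gamma+\langle p,m_k\rangle$.

(ii) We have $w_{k+1}=(1-\lambda_k)w_k+\lambda_kJ(w_k)+\lambda_k(\gamma p+y_k)$, and $(1-\lambda_k)\mathrm{Id}+\lambda_kJ$ is 1-Lipschitz. Hence
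$$\operatorname{Lip}(u_k)\le\operatorname{Lip}(w_k)\lesssim k. \tag{3.5}$$
Since $\bar u$ has a unit jump, $|e_k|\ge1/4$ on an interval of length $c/k$. Thus $\|e_k\|_1\gtrsim1/k$, and Lemma 3.5 gives $\|r_k\|\gtrsim k^{-3/2}$. □

## 4. Switching layers and the terminal error

Throughout this section, Assumption 3.3 holds and $N=d$. Let
$$\mathcal B_L=\{w:\|w\|_\infty+\operatorname{Lip}(w)\le L\}.$$
Define a positive definite operator $H$ on $V$ and a number $\sigma$ by
$$\langle q,H\tilde q\rangle=\sum_{j=1}^d\frac{q(t_j)\tilde q(t_j)}{\gamma|p'(t_j)|},\qquad \sigma=\sum_{j=1}^d\frac1{\gamma|p'(t_j)|}.$$
Let $h=h_1\le\dots\le h_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $\phi_1,\dots,\phi_d$. The number $h_0=\gamma h$ depends only on the control problem. Put
$$\kappa=\frac{\lambda_0(2-\lambda_0)+\lambda_1(2-\lambda_1)}{\lambda_0+\lambda_1}=2-\bar\lambda-\frac{\lambda^2\alpha^2}{4\bar\lambda},\qquad \vartheta_l=\frac34+\frac{\kappa h_l}2,\qquad\vartheta=\vartheta_1.$$

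**Theorem 4.1.** *Suppose that Assumption 3.3 holds with $N=d$. For every $L$, uniformly for $w_1\in\mathcal B_L$,*
$$\big\|u_k-\operatorname{sgn}(p)\operatorname{sat}\big(\tfrac12+\Lambda_ks\big)\big\|_\infty\to0,\qquad k\|u_k-\bar u\|_1\to\frac{\sigma}{4\lambda(1+\alpha/2)}.$$

**Theorem 4.2.** *Suppose that Assumption 3.3 holds with $N=d$. For every sufficiently large $L$, as $k\to\infty$,*
$$\sup_{w_1\in\mathcal B_L}|\mathbf x(T;u_k)|\ \asymp\ \varepsilon_k:=\begin{cases}k^{-3/2}&(\vartheta\le3/2),\\ k^{-\vartheta}&(3/2<\vartheta<5/2),\\ k^{-5/2}\log k&(\vartheta=5/2),\\ k^{-5/2}&(\vartheta>5/2).\end{cases}$$
*The upper bound holds for every $L$.*

By Theorem 4.1, each jump of $\bar u$ is approximated by a ramp of width $\asymp1/k$. The terminal error comes from oscillations of these ramps. We show that for $\vartheta>3/2$ the oscillations eventually obey an exact finite-dimensional recurrence, which we then analyse.

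Below, $k$ is large. All estimates for the algorithm, including those written with $o(\cdot)$, are uniform on $\mathcal B_L$. Section 3 gives
$$\|r_k\|+\|m_k\|\lesssim k^{-3/2},\qquad\|y_k\|+\|\pi_k\|\lesssim k^{-1}. \tag{4.1}$$

### 4.1. The limit profile

*Proof of Theorem 4.1.* **Step 1: localization.** At each $t$ we have $\Delta a_k=-\theta\lambda_k(a_k-y_k)$ for some $\theta\in[0,1]$. Considering the cases $\theta\lambda_k\le1$ and $\theta\lambda_k>1$, we get
$$|a_{k+1}|\le\max\{|a_k|,\ 2|y_k|/(1-\rho)\}. \tag{4.2}$$
Since $w_{k+1}-\bar w=e_k+(1-\lambda_k)a_k+\lambda_ky_k$, we also have
$$|e_{k+1}|+|a_{k+1}|=|w_{k+1}-\bar w|\le|e_k|+\rho|a_k|+2|y_k|. \tag{4.3}$$
By (4.2), $\|a_k\|_\infty$ is bounded. Summing (4.3) gives $\sum_{K\le k<2K}|a_k(t)|\lesssim1$. One term of this sum is $O(1/K)$, and (4.2) propagates that bound to all later indices. Hence $\|a_k\|_\infty\le C_0/k$ for some $C_0$, which we choose with $C_0\Lambda_k\ge k$. By (3.2), $e_k=0$ outside the set $S_k=\{|s|\le C_0/k\}$, whose measure is $O(1/k)$.

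Choose disjoint closed intervals $I_j\subset(0,T)$ around the $t_j$ on which $p$ and $p'$ do not vanish. Let $I=\bigcup_jI_j$. Where $p(t_j)=-1$, multiply all functions other than $s$, including the elements of $V$, by $-1$ on $I_j$. This operation is unitary and commutes with $J$, so we may assume $p>0$ on $I$.

On $I$ we then have $\bar u=1_{\{s>0\}}$. Also $w_k>0$ there, because $w_k-u_k=\gamma p+a_k>0$. With $x_k=w_k-\gamma$, the iteration on $I$ becomes
$$u_k=\operatorname{sat}(x_k),\qquad \nu_k:=x_k-\operatorname{sat}(x_k)=s+a_k,\qquad \Delta x_k=\lambda_k(s+y_k-\nu_k). \tag{4.4}$$

**Step 2: the centre of each ramp does not saturate.** Since $N=d$, there are $\ell_j\in V$ equal to $1$ at $t_j$ and to $0$ at the other switching times. On $S_k$ we have $|\ell_j-1_{I_j}|\lesssim1/k$, so
$$\int_{I_j}e_k=\langle\ell_j,m_k\rangle+O(k^{-2})=O(k^{-3/2}). \tag{4.5}$$

Let $t,t'\in S_k\cap I_j$ with $s(t')\ge s(t)$. For $\sqrt k\le n\le k$, put $d_n=x_n(t')-x_n(t)$. For these $n$ we have $(s+y_n)(t')\ge(s+y_n)(t)$, and $|\nu_n|\lesssim k^{-1/2}$ at both points. By (4.4), $d_n\le0$ implies $d_{n+1}\ge d_n$, whereas $d_n>0$ implies $d_{n+1}\ge-Ck^{-1/2}$. At $n=\lceil\sqrt k\rceil$, (3.5) gives $|d_n|\lesssim k^{-1/2}$. Therefore
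$$x_k(t')\ge x_k(t)-Ck^{-1/2}. \tag{4.6}$$

Fix $j$ and let $\xi_k=u_k(t_j)$. By (3.5), the part $s<0$ contributes at least $c\xi_k^2/k$ to (4.5). By (4.6), the part $s>0$ contributes at least $-C(1-\xi_k+k^{-1/2})/k$. Hence $\xi_k\le1-c$ for large $k$. The symmetric argument gives $\xi_k\ge c$. Together with (3.5) and (4.6), this yields $k_1$ such that, for $k\ge k_1$,
$$s\nu_k\ge0\text{ on }I,\qquad a_k=-s\text{ where }e_k\ne0,\qquad|s|\ge c/k\text{ where }e_k=0. \tag{4.7}$$

**Step 3: the central value tends to $1/2$.** Define $q_k\in V$ by $q_k(t_j)=u_k(t_j)-\frac12$ for all $j$. For $k\ge k_1$, (4.4) gives $\Delta q_k=\lambda_ky_k$. The function $\psi=x_{k_1}-q_{k_1}-\Lambda_{k_1}s$ on $I$ has a uniformly bounded Lipschitz constant, and $\psi(t_j)=\frac12$. Moreover,
$$x_k=\tilde x_k-\sum_{n=k_1}^{k-1}\lambda_n\nu_n,\qquad\tilde x_k:=\psi+q_k+\Lambda_ks. \tag{4.8}$$
On $S_k\cap I_j$ we have $\tilde x_n=\xi_n+\Lambda_ns+O(1/k)$ for $k_1\le n\le k$.

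Take $t\in S_k\cap I_j$. If $x_k(t)<\tilde x_k(t)$, then $s(t)>0$, and there is a last $n\in[k_1,k)$ with $\nu_n(t)>0$. By (4.7), $n\ge ck$, so $x_{n+1}(t)\ge1-C/k$. Thus
$$x_k(t)=x_{n+1}(t)+\tilde x_k(t)-\tilde x_{n+1}(t)\ge1+\xi_k-\xi_{n+1}-C/k. \tag{4.9}$$
In every case, therefore,
$$u_k(t)\ge\operatorname{sat}(\xi_k+\Lambda_ks(t))-\max_{ck\le n\le k}(\xi_n-\xi_k)-C/k.$$
The integral of $\operatorname{sat}(\xi_k+\Lambda_ks)-\bar u$ over $I_j$ is $(\xi_k-\frac12)/(\Lambda_k|s'(t_j)|)+O(k^{-2})$. So (4.5) gives, for a fixed $C_1$,
$$(1+C_1)(\xi_k-\tfrac12)\le C_1\max_{ck\le n\le k}(\xi_n-\tfrac12)+Ck^{-1/2}.$$
Taking the supremum over $\mathcal B_L$ and then the upper limit, we find $\limsup_k\sup_{\mathcal B_L}\xi_k\le\frac12$. By symmetry, $q_k\to0$ uniformly.

Put $\tilde e_k=1_I(\operatorname{sat}(\tilde x_k)-\bar u)$. From (4.7)–(4.9) and the symmetric version of (4.9),
$$|e_k|=|\tilde e_k|+|e_k-\tilde e_k|,\qquad\text{and}\qquad|s|\ge c/k,\ \ e_k=o(1)\ \text{ where }e_k\ne\tilde e_k. \tag{4.10}$$
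This proves the uniform profile. Integrating the profile over $S_k$ and using (4.7), we obtain
$$\|e_k\|_1=\frac{\sigma+o(1)}{4\Lambda_k},\qquad g_k=\int|s||e_k|=\frac{\sigma+o(1)}{24\Lambda_k^2}. \tag{4.11}$$
This completes the proof. □

### 4.2. Reduction to a finite-dimensional recurrence

Let $\psi$ be any Lipschitz function on $I$ with $\psi(t_j)=\frac12$ for all $j$. For $q\in V$ define
$$E(q,\Lambda)=1_I\big(\operatorname{sat}(\psi+q+\Lambda s)-\bar u\big),\qquad\mathcal L(q,\Lambda)=\{t\in I:0<\psi+q+\Lambda s<1\},$$
$$M=PE,\qquad\beta=M+\Lambda P(1_{\mathcal L}s).$$
A dot denotes differentiation along a line segment in the variables $(q,\Lambda)$. Constants depend on $\psi$ only through a bound on its Lipschitz constant.

**Lemma 4.3.** *For $\|q\|_\infty\le1/4$ and large $\Lambda$, the following hold.*

(a) *Outside $\mathcal L$, $E=0$ and $|s|\gtrsim1/\Lambda$. Moreover, $\dot E=1_{\mathcal L}(\dot q+\dot\Lambda s)$.*

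(b) *For $\phi\in V$,*
$$P(1_{\mathcal L}\phi)=\frac{H\phi}\Lambda+O\Big(\frac{\|\phi\|}{\Lambda^2}\Big),\qquad M=\frac{Hq}\Lambda+O(\Lambda^{-2}),\qquad P(1_{\mathcal L}s)=-\frac{Hq}{\Lambda^2}+O(\Lambda^{-3}).$$

(c) *The function $\beta$ is locally Lipschitz and $\beta=O(\Lambda^{-2})$. Almost everywhere on each segment, $\dot\beta=O(\Lambda^{-2}\|\dot q\|+\Lambda^{-3}|\dot\Lambda|)$.*

*Proof.* The function $\psi+q+\Lambda s$ is strictly monotone on $I_j$. So $\mathcal L\cap I_j$ is an interval containing $t_j$, with endpoints
$$t_\pm=t_j+\frac{\pm\frac12-q(t_j)}{\Lambda s'(t_j)}+O(\Lambda^{-2}).$$
This gives (a). Integration against elements of $V$ gives (b), and (b) gives $\beta=O(\Lambda^{-2})$.

The endpoints are locally Lipschitz in $(q,\Lambda)$, and almost everywhere
$$\dot t_\pm=-\frac{(\dot q+\dot\Lambda s)(t_\pm)}{\Lambda s'(t_j)}\,\big(1+O(\Lambda^{-1})\big).$$
Let $\phi\in V$ be a unit vector. Up to the error allowed in (c), the contribution of $I_j$ to $\langle\phi,\dot\beta\rangle$ is
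$$\int_{\mathcal L\cap I_j}\phi\,(\dot q+2\dot\Lambda s)\,dt-\frac1{|s'(t_j)|}\Big[\phi\, s\,(\dot q+\dot\Lambda s)\Big]_{t_-}^{t_+}.$$
Use $s$ as the integration variable, and freeze $\phi$, $\dot q$ and $s'$ at $t_j$. This costs an error of the same order, and the two terms then cancel exactly. □

The *reduced system* associated with $\psi$ is
$$\Delta q_k=\lambda_ky_k,\qquad\Delta\pi_k=-\lambda_km_k,\qquad m_k=M(q_k,\Lambda_k),\qquad y_k=\pi_k-2m_k. \tag{4.12}$$
The algorithm may fail to follow it, because a point that has left a ramp can re-enter it. The next lemma excludes this when $\vartheta>3/2$.

**Lemma 4.4.** *If $\vartheta>3/2$, then $k_1$ in (4.8) can be chosen, uniformly on $\mathcal B_L$, so that $e_k=E(q_k,\Lambda_k)$ for $k\ge k_1$. In particular, (4.12) holds.*

*Proof.* **Step 1: $y_k=o(1/k)$.** Start with any admissible $k_1$, so that $\tilde e_k=E(q_k,\Lambda_k)$. Put
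$$Q_k=\frac{\langle q_k,Hq_k\rangle}{\Lambda_k},\qquad\Theta_k=\int|s||e_k-\tilde e_k|,\qquad\Gamma_k=\|e_k\|^2-\|\tilde e_k\|^2\ge0.$$
Let $\mathcal O_k$ denote any term that is $o(\Theta_k+k^{-3})$. By (4.10), $\|e_k-\tilde e_k\|_1\lesssim k\Theta_k$ and $\Gamma_k/\Lambda_k=\mathcal O_k$. Hence $m_k=Hq_k/\Lambda_k+O(k\Theta_k+k^{-2})$. Since $q_k\to0$,
$$\|m_k\|^2\ge\frac{hQ_k}{\Lambda_k}+\mathcal O_k,\qquad\frac{\langle q_k,m_k\rangle}{\Lambda_k}=\frac{Q_k}{\Lambda_k}+\mathcal O_k. \tag{4.13}$$

On $\mathcal L(q_k,\Lambda_k)$ we have $e_k\ne0$, so $r_k-m_k=-(s+\pi_k-m_k)$ there by (4.7). We integrate the square of this expression, using (4.1) and Lemma 4.3(b). Since $\|r_k\|^2=\|m_k\|^2+\|r_k-m_k\|^2$, this gives
$$\|r_k\|^2\ge\frac\sigma{12\Lambda_k^3}+\frac h{\Lambda_k}\big(\|\pi_k\|^2+Q_k\big)+\mathcal O_k. \tag{4.14}$$
Also $\Delta\langle q_k,\pi_k\rangle=\lambda_k\langle y_k,\pi_{k+1}\rangle-\lambda_k\langle q_k,m_k\rangle$, so (4.1) and (4.13) give
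$$\Delta\frac{\langle q_k,\pi_k\rangle}{\Lambda_k}=\frac{\lambda_k}{\Lambda_k}\big(\|\pi_k\|^2-Q_k\big)+\mathcal O_k. \tag{4.15}$$

Let $F(\Lambda)=\|E(0,\Lambda)\|^2$. By Lemma 4.3(a),
$$F'(\Lambda)=-2\int|s||E(0,\Lambda)|,\qquad F''(\Lambda)=2\int_{\mathcal L(0,\Lambda)}s^2=\frac{\sigma+o(1)}{6\Lambda^3}.$$
The $q$-gradients of $\|E\|^2$ and $\int|s||E|$ are $2M$ and $-P(1_{\mathcal L}s)$. Integrating them from $0$ to $q_k$ and using Lemma 4.3(b), we obtain
$$\|e_k\|^2=F(\Lambda_k)+Q_k+\Gamma_k+o(k^{-2}),\qquad 2g_k=-F'(\Lambda_k)+\frac{Q_k}{\Lambda_k}+2\Theta_k+o(k^{-3}). \tag{4.16}$$

We now subtract the contribution of the non-oscillating ramps from the squared distance to $\bar w$. Define
$$W_k=\|w_k-\bar w\|^2-F(\Lambda_k)-\frac\sigma{12\Lambda_k^2}-\frac{\langle q_k,\pi_k\rangle}{2\Lambda_k}.$$
We have $\|w_k-\bar w\|^2=\|e_k\|^2+2g_k+\|a_k\|^2$ and $\|a_k-\pi_k\|\lesssim k^{-3/2}$. By (4.11) and (4.16),
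$$W_k=\|\pi_k\|^2+Q_k+\Gamma_k+o(k^{-2}). \tag{4.17}$$

Compute $\Delta W_k$ from (3.3), (4.14)–(4.16) and Taylor's formula for $F$. The terms containing $F'$ cancel. The coefficient of $\sigma/(12\Lambda_k^3)$ is $-\lambda_k(2-\lambda_k)-\lambda_k^2+2\lambda_k=0$. What remains is
$$\Delta W_k\le-\frac{\lambda_k}{\Lambda_k}\Big(\frac12+(2-\lambda_k)h\Big)\big(\|\pi_k\|^2+Q_k\big)-2\lambda_k\Theta_k+\mathcal O_k.$$
By (4.17), we may replace $\|\pi_k\|^2+Q_k$ by $W_k$ here. The term $-2\lambda_k\Theta_k$ absorbs the errors $o(\Theta_k)$. Two consecutive steps then give
$$W_{k+2}\le\Big(1-\frac{1+2\kappa h+o(1)}k\Big)W_k+o(k^{-3}).$$
The hypothesis $\vartheta>3/2$ means $1+2\kappa h>4$. Therefore $\max\{W_k,0\}=o(k^{-2})$. By (4.17), $\pi_k=o(1/k)$, and so $y_k=o(1/k)$.

**Step 2: no re-entry.** Suppose that $|a_{k+1}(t)|>|s(t)|$ for some large $k$. By (4.7), $|s(t)|\ge c/(k+1)$, and so $4|y_k(t)|\le(1-\rho)|s(t)|$. By (4.2), $|a_k(t)|>|s(t)|$, whence $e_k(t)=0$. Then (4.3) gives $|a_{k+1}(t)|\le\frac{1+\rho}2|a_k(t)|$. Repeating this argument $n$ times backwards yields
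$$\frac c{k+1}\le\Big(\frac{1+\rho}2\Big)^n\frac{C_0}{k+1-n}.$$
This is false for a suitable fixed $n$ and all large $k$. Thus eventually $|a_k|\le|s|$ everywhere.

For large $k$, the equality $e_k(t)=0$ now implies $|w_{k+1}(t)-\bar w(t)|\le|s(t)|$, by (4.3) and (4.7). Hence $e_{k+1}(t)=0$ by (3.2). Increase $k_1$ so that this holds for all $k\ge k_1$, and redefine $\psi$ accordingly. Where $x_k\ne\tilde x_k$, some $\nu_n$ with $k_1\le n<k$ is nonzero. There $e_n=0$, hence $e_k=0$, and $\tilde e_k=0$ because $|\tilde e_k|\le|e_k|$. Thus $e_k=\tilde e_k$ everywhere. □

Conversely, small solutions of (4.12) come from the algorithm, for every value of $\vartheta$.

**Lemma 4.5.** *Fix a bound on $\operatorname{Lip}(\psi)$. There is $\delta_0>0$ such that, for every large odd $K$, there is $L$ with the following property. Let $(q_k,\pi_k)_{K\le k\le K'}$ solve (4.12) with $\|q_k\|_\infty\le1/4$ and $\|y_k\|_\infty\le\delta_0/k$. Then some starting point in $\mathcal B_L$ gives $P(u_{k-K+1}-\bar u)=M(q_k,\Lambda_k)$ for $K\le k\le K'$.*

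*Proof.* Since $K$ is odd, we may number the iterates from $K$ instead of $1$. Write $\mathcal L_k=\mathcal L(q_k,\Lambda_k)$. Fix a nonzero Lipschitz function $\chi\ge0$ supported outside $I$. By analyticity, $\phi\mapsto P(\chi\phi)$ is positive definite on $V$. Put
$$e_K=E(q_K,\Lambda_K),\qquad a_K=-s\operatorname{sat}(2-\Lambda_K|s|)+\chi\phi,\qquad w_K=\bar w+e_K+a_K,$$
where $\phi\in V$ is chosen so that $P(e_K+a_K)=\pi_K$.

Then $\phi=O(1/K)$. Hence $|a_K|\le|s|$ everywhere, and $a_K=-s$ on $\mathcal L_K$. Consequently $J(w_K)=\bar u+e_K$. In the original signs, $\bar u+e_K$ and $a_K$ are Lipschitz on $[0,T]$. Thus $w_K\in\mathcal B_L$, with $L$ independent of the given solution and of $K'$.

We prove by induction that $e_k=E(q_k,\Lambda_k)$, $|a_k|\le|s|$ and $P(w_k-\bar w)=\pi_k$. The last identity propagates by (3.1). By Lemma 4.3(a), for small $\delta_0$ we have $2|y_k|\le(1-\rho)|s|$ outside $\mathcal L_k\cap\mathcal L_{k+1}$.

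Outside $\mathcal L_k$, (4.3) and (3.2) give $e_{k+1}=0$ and $|a_{k+1}|\le|s|$. Also $E(q_{k+1},\Lambda_{k+1})=0$ there, because $s+y_k$ has the sign of $s$.

On $\mathcal L_k$ we have $a_k=-s$, so $w_{k+1}=\gamma+\psi+q_{k+1}+\Lambda_{k+1}s>0$. This gives the formula for $e_{k+1}$. Finally, $|a_{k+1}|=|s|$ on $\mathcal L_{k+1}$, and (4.2) gives $|a_{k+1}|\le|s|$ on $\mathcal L_k\setminus\mathcal L_{k+1}$. □

### 4.3. Analysis of the recurrence

We diagonalize (4.12) up to summable relative errors, as in the discrete Levinson theory [2]. Let $\beta_k=\beta(0,\Lambda_k)$, and let $\hat\beta_k\in V$ satisfy
$$\hat\beta_k-\beta_k=O(k^{-5/2}),\qquad\Delta\hat\beta_k=O(k^{-3}). \tag{4.18}$$
By Lemma 4.3(c), the choice $\hat\beta_k=\beta_k$ is allowed. We make this choice unless stated otherwise. In the complexification of $V$, put
$$\Omega_k=(H/\Lambda_k)^{1/2},\qquad\hat\pi_k=\pi_k+H^{-1}\hat\beta_k,\qquad Y_k=m_k+\mathrm i\,\Omega_k\hat\pi_k,$$
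$$Z_k=Y_k-\mathrm i\big(\tfrac12+\tfrac18H^{-1}\big)\Omega_k\overline{Y_k},\qquad G_k=\exp\Big(2\mathrm i(\Lambda_kH)^{1/2}+\sum_{n=1}^{k-1}\frac{\lambda_n}{\Lambda_n}\big(\tfrac34+(1-\tfrac{\lambda_n}2)H\big)\Big).$$
A second index $l$ denotes the coordinate along $\phi_l$. Then
$$|G_{k,l}|\asymp k^{\vartheta_l},\qquad\arg G_{k,l}=2\sqrt{h_l\Lambda_k},\qquad m_k=\operatorname{Re}Z_k+O(k^{-1/2}\|Z_k\|). \tag{4.19}$$

**Lemma 4.6.** *For large $k$, a step of (4.12) with $\|q_k\|_\infty,\|q_{k+1}\|_\infty\le1/4$ satisfies*
$$Z_{k+1}=G_{k+1}^{-1}G_kZ_k+\mathcal F_k+O\big(k^{-3/2}\|Z_k\|+k^{-4}\big), \tag{4.20}$$
*where*
$$\mathcal F_k=\frac{\lambda_k}{\Lambda_k}(\beta_k-\hat\beta_k)+\mathrm i\,\Omega_kH^{-1}\Delta\hat\beta_k=O(k^{-7/2}).$$

*Proof.* Join $(q_k,\Lambda_k)$ to $(q_{k+1},\Lambda_{k+1})$ by the segment with $\dot\Lambda=1$ and $\dot q=y_k$. Along it, the derivative of $\Lambda M$ is $\beta+\Lambda P(1_{\mathcal L}y_k)$. By Lemma 4.3,
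$$\Delta(\Lambda_km_k)=\lambda_k(\beta_k+Hy_k)+O\big(k^{-1}\|y_k\|+k^{-2}\|q_k\|+k^{-3}\big).$$
Here $\|q_k\|\lesssim k\|m_k\|+k^{-1}$ and $\|y_k\|\lesssim k^{1/2}\|Y_k\|+k^{-2}$. Write $\simeq$ for equality up to the error in (4.20). We obtain
$$m_{k+1}\simeq m_k+\frac{\lambda_k}{\Lambda_k}\big(H\hat\pi_k-(2H+1)m_k\big)+\operatorname{Re}\mathcal F_k,$$
$$\Omega_{k+1}\hat\pi_{k+1}\simeq\Big(1-\frac{\lambda_k}{2\Lambda_k}\Big)\Omega_k\hat\pi_k-\lambda_k\Omega_km_k+\operatorname{Im}\mathcal F_k.$$
Consequently,
$$Y_{k+1}\simeq\Big(1-\mathrm i\lambda_k\Omega_k-\frac{\lambda_k}{\Lambda_k}\big(H+\tfrac34\big)\Big)Y_k-\frac{\lambda_k}{\Lambda_k}\big(H+\tfrac14\big)\overline{Y_k}+\mathcal F_k.$$
Passing from $Y$ to $Z$ adds the term $2\lambda_k(\frac12+\frac18H^{-1})\Omega_k^2\overline{Y_k}$, which cancels the conjugate term. The logarithm of the remaining multiplier is
$$-\mathrm i\lambda_k\Omega_k-\frac{\lambda_k}{\Lambda_k}\big(\tfrac34+(1-\tfrac{\lambda_k}2)H\big)+O(k^{-3/2}).$$
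So that multiplier equals $G_{k+1}^{-1}G_k+O(k^{-3/2})$. □

The operator norm of $G_{k+1}^{-1}G_k$ is $|G_{k,1}/G_{k+1,1}|$. As long as Lemma 4.6 applies from an index $K$ onward, the discrete Gronwall inequality therefore gives
$$\|Z_k\|\le Ck^{-\vartheta}\Big(K^\vartheta\|Z_K\|+\sum_{n=K}^{k-1}n^{\vartheta-7/2}\Big), \tag{4.21}$$
with $C$ independent of $K$.

*Proof of Theorem 4.2.* **The upper bound.** For $\vartheta\le3/2$ use Theorem 3.6. For $\vartheta>3/2$ use Lemma 4.4, (4.21), (4.19) and (2.1).

**Coordinates for the lower bounds.** On $\{\|q\|_\infty\le1/4\}$, the map $q\mapsto\Lambda_kM(q,\Lambda_k)-Hq$ has size and Lipschitz constant $O(1/k)$. Thus $(q_k,\pi_k)\mapsto Z_k$ is injective for large $k$. By the contraction principle, it has a continuous inverse on the ball
$$\|Z_k\|\le\delta_1k^{-3/2}. \tag{4.22}$$
On this ball, $q_k=O(k^{-1/2})$ and $y_k=O(\delta_1k^{-1}+k^{-2})$. Fix $\delta_1>0$ so small that Lemma 4.5 applies to all solutions satisfying (4.22).

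It suffices to fix a large odd $K$ and to find, for every large $K'$, such a solution on $[K,K']$ with $\|m_{K'}\|\gtrsim\varepsilon_{K'}$. The bound on $\operatorname{Lip}(\psi)$ must not depend on $K'$.

**The lower bound for $\vartheta<5/2$.** Take $\psi\equiv\frac12$. Put $\tau=\max\{3/2,\vartheta\}$ and $\omega_k=K^{-3/2}(K/k)^\tau\le k^{-3/2}$. Write (4.20) as $Z_{k+1}=G_{k+1}^{-1}G_kZ_k+\mathcal R_k(Z_k)$, where $\mathcal R_k$ is continuous on the ball (4.22).

Given $(Z_k)_{K\le k\le K'}$ with $\|Z_k\|\le\delta_1\omega_k$, let $Z'$ solve $Z'_{k+1}=G_{k+1}^{-1}G_kZ'_k+\mathcal R_k(Z_k)$ with the boundary conditions
$$Z'_{K',1}=\delta_2\omega_{K'},\qquad Z'_{K',l}=0\ \ (l>1,\ \vartheta_l\le\tau),\qquad Z'_{K,l}=0\ \ (\vartheta_l>\tau).$$
For $Z'_{k,l}/\omega_k$, the propagator from index $n$ to index $k$ has modulus $\asymp(n/k)^{\vartheta_l-\tau}$. It is bounded in the direction in which that coordinate is solved. Since $\tau<5/2$,
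$$\frac{\|Z'_k\|}{\omega_k}\le C\delta_2+C\sum_{n\ge K}\Big(n^{-3/2}+\frac{n^{-7/2}}{\omega_n}\Big)\le C\delta_2+CK^{-1/2}.$$
This is at most $\delta_1$ if $\delta_2>0$ is small and $K$ is large, independently of $K'$. Brouwer's theorem gives a fixed point $Z'=Z$, which is a solution of (4.12) satisfying (4.22). By (4.19), $\|m_{K'}\|\ge\delta_2\omega_{K'}/2\gtrsim\varepsilon_{K'}$ for large $K'$.

**The lower bound for $\vartheta\ge5/2$.** We add to $\psi$ a ripple that resonates with the slowest mode. Choose $j$ with $\phi_1(t_j)\ne0$, put $\theta=2\sqrt{h\Lambda_{K'}}$, and let
$$\varrho=(2s)^{3/2}\cos\big(\sqrt{2h/s}-\theta\big)\ \text{ on }I_j\cap\{s>0\},\qquad\varrho=0\ \text{ elsewhere}.$$
Its Lipschitz constant is bounded independently of $\theta$. We compare $\psi^0=\frac12$ with $\psi^1=\frac12+\varrho$, and mark the associated objects by superscripts.

Take $q=0$. For $\psi^0$, the endpoint $t_+$ satisfies $s(t_+)=1/(2\Lambda)$, and $\varrho(t_+)=\Lambda^{-3/2}\cos(2\sqrt{h\Lambda}-\theta)$. The ripple shortens $\mathcal L\cap I_j$ by the signed amount $\varrho(t_+)/(\Lambda|s'(t_j)|)+O(\Lambda^{-3})$. For a unit vector $\phi\in V$ we also have
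$$\langle\phi,E^1-E^0\rangle=\int_{\mathcal L^0}\phi\varrho+O(\Lambda^{-4})=O(\Lambda^{-3}).$$
The last estimate follows by integration by parts, since $\varrho$ is a constant multiple of $s^3\frac d{ds}\sin(\sqrt{2h/s}-\theta)$. Therefore
$$\langle\phi,\beta^1_k-\beta^0_k\rangle=-\frac{\phi(t_j)}{2|s'(t_j)|}\,\Lambda_k^{-5/2}\cos\big(2\sqrt{h\Lambda_k}-\theta\big)+O(k^{-3}). \tag{4.23}$$

In particular, $\hat\beta_k=\beta_k^0$ satisfies (4.18) for both systems. Use this choice, and start both systems from $Z_K=0$. For large $K$, (4.21) and induction show that both solutions satisfy (4.22), and that $\|Z_k\|\lesssim\varepsilon_k\le k^{-5/2}\log k$.

Subtract the two equations (4.20). The terms containing $\Delta\hat\beta_k$ cancel. Multiply the first coordinate by $e^{-\mathrm i\theta}G_{k+1,1}$, sum over $k$, and take real parts. With $c_1=-\phi_1(t_j)/(2|s'(t_j)|)\ne0$, (4.19) and (4.23) give
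$$|G_{K',1}|\operatorname{Re}(Z^1_{K',1}-Z^0_{K',1})=c_1\sum_{k=K}^{K'-1}\frac{\lambda_k|G_{k+1,1}|}{\Lambda_k^{7/2}}\cos^2\big(2\sqrt{h\Lambda_k}-\theta\big)+O\Big(\sum_{k=K}^{K'-1}k^{\vartheta-4}\log k\Big).$$
The phase increases by $\asymp k^{-1/2}$ per step. Hence the squared cosine is at least $1/2$ on a fixed proportion of every large dyadic block, uniformly in $\theta$. The first sum is thus $\asymp\sum_{k<K'}k^{\vartheta-7/2}$, which diverges and dominates the error term.

It follows that $|\operatorname{Re}(Z^1_{K',1}-Z^0_{K',1})|\gtrsim\varepsilon_{K'}$. By (4.19), one of the two solutions has $\|m_{K'}\|\gtrsim\varepsilon_{K'}$. □

**Remark 4.7.** For fixed $\gamma$ and $\lambda$, increasing $\alpha$ improves the constant in Theorem 4.1 but strictly decreases $\vartheta$. If $\alpha>0$, the non-inertial method with relaxation $\bar\lambda$ has the same constant and a strictly larger $\vartheta$. Its worst-case terminal error therefore has a strictly better order whenever the inertial method has $3/2\le\vartheta\le5/2$.

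## 5. An example

We take the data of [13, Section 5.1] for the double integrator:
$$\mathbf A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}0\\1\end{pmatrix},\qquad\mathbf x_0=\begin{pmatrix}1\\1\end{pmatrix},\qquad T=5.$$
The matrix is printed in [13] as $\operatorname{diag}(1,0)$. For that matrix the origin is unreachable, so we read it as the matrix above.

Here $V=\operatorname{span}\{1,t\}$. Direct integration shows that (A1)–(A3) hold with
$$p(t)=\frac{t-3}{\sqrt{5/2}},\qquad t_{1,2}=3\mp\sqrt{5/2},\qquad N=d=2.$$
For $q=a+b(t-3)$ we have $\gamma\langle q,Hq\rangle=\sqrt{5/2}\,(2a^2+5b^2)$ and $\|q\|^2=5a^2-5ab+\frac{35}3b^2$. Hence
$$h_0=\sqrt{\tfrac52}\;\frac{58-2\sqrt{91}}{125}\approx0.4923,\qquad\sigma=\frac{\sqrt{10}}\gamma.$$
For $\lambda=1$ this gives
$$\vartheta=\frac34+\frac{h_0}{2\gamma}\cdot\frac{2-\alpha^2}{2+\alpha}.$$
The table evaluates the formulas of Theorems 4.1 and 4.2 at $\lambda=1$ and $\gamma=0.15$, for $\alpha=0$ and the three inertial parameters compared in [13].

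| $\alpha$ | $\lim k\Vert u_k-\bar u\Vert_1$ | $\vartheta$ | exponent of the worst-case terminal error |
|---|---|---|---|
| 0 | 5.27 | 2.39 | 2.39 |
| 0.1 | 5.02 | 2.31 | 2.31 |
| 0.5 | 4.22 | 1.90 | 1.90 |
| 0.9 | 3.63 | 1.42 | 1.50 |

The second column has the same trend as the distances reported in [13], while the last column moves in the unfavourable direction. The experiments in [13] use discretized primal-dual reformulations, which our theorems do not cover.

## 6. Conclusions

For regular $L^1$-optimal control problems, the alternated inertial Douglas–Rachford algorithm converges strongly. Its residual has exact order $k^{-3/2}$ from every Lipschitz starting point.

When the number of switchings equals the state dimension, we have also found the limit profile and the exact worst-case order of the terminal error over large Lipschitz balls. The exponent ranges over $[3/2,5/2]$ and depends on all three parameters of the algorithm. In this setting alternated inertia improves the control error by a constant factor, but it can worsen the terminal error by a power of $k$. For problems with more switchings than state variables, we have proved only the upper bound $O(k^{-3/2})$ for the terminal error.
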